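# SLOPE-DEPENDENT CONVEXIFICATION AND THE COMPLEXITY OF WEAKLY CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redistributed proximal bundle method of Hare and Sagastizábal relies on one threshold both to validate cutting planes and to make proximal points well defined. Near a stationary point the second requirement involves only small subgradients, and it can be much weaker than the first. We ask which of the two determines the cost of optimization. We consider functions that are bounded below, globally Lipschitz, and weakly convex, with known bounds on both constants. Let $\rho(t)$ be the convexification needed by subgradients of norm at most $t$. We give a deterministic method for finding $\epsilon$-stationary points. Up to a subpolynomial factor and an additive term of order $\epsilon^{-2}$, its oracle complexity is the optimal weakly convex bound with the weak convexity modulus replaced by $\sup_{t\ge\epsilon}(\epsilon/t)^2\rho(t)$. This quantity need not be known. Together with a lower bound, the result shows that the dimension-free deterministic complexity of the class $\rho(t)\le\beta t^\nu$, $\nu>0$, is $\epsilon^{-\max\{2,\,4-\nu\}+o(1)}$, compared with $\epsilon^{-4}$ for general weakly convex functions. As a consequence, a Lipschitz function with a nonempty bounded solution set that becomes convex after an unknown bi-Lipschitz change of variables with Lipschitz Jacobian can be minimized to accuracy $\epsilon$ with $\epsilon^{-2-o(1)}$ oracle calls.

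**Key words.** nonconvex optimization, nonsmooth optimization, proximal point, bundle method, weak convexity, oracle complexity, hidden convexity

**AMS subject classifications.** Primary, 90C26, 90C60; Secondary, 49J52, 65K10

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in\mathbb R^N} f(x),$$

where $f$ is Lipschitz, becomes convex when a quadratic is added, and is known only through an oracle returning its value and one subgradient. For such problems Hare and Sagastizábal [6], [7] proposed to split the prox-parameter in two. One part convexifies the objective, and the other stabilizes a cutting-planes model of the convexified function.

Their analysis rests on an ideal threshold $\rho^{id}$, which does two jobs. First, it turns each linearization into a valid cut, because

$$f(y)\ge f(x)+\langle g,y-x\rangle-\frac{\eta}{2}|y-x|^2\quad\text{for all } y \tag{1}$$

whenever $g\in\partial f(x)$ and $\eta\ge\rho^{id}$. Second, it guarantees that proximal points are well defined. The first job concerns every subgradient the oracle may return, and for a nonsmooth function these are typically large even next to a solution. Near stationarity, the second job concerns only small subgradients, which the oracle may never return. For natural classes of functions, the value of $\eta$ needed in (1) tends to zero with $|g|$. Must an algorithm pay for the convexification of the subgradients it sees, or only for that of the subgradients it seeks?

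Existing guarantees charge for the former. Let $f$ be $G$-Lipschitz, with initial gap $\Delta$. The subgradient method [4] and the descendants [10], [11] of the redistributed method find an $\epsilon$-stationary point with $O(\rho^{id}\Delta G^2/\epsilon^4)$ oracle calls. Li and Pan [9] recently proved that this bound is optimal over the whole weakly convex class, even for randomized methods.

We show that the convexification of large subgradients can be heavily discounted. Let $\rho(t)$ be the least $\eta$ for which (1) holds whenever $|g|\le t$, and put $r_\epsilon:=\sup_{t\ge\epsilon}(\epsilon/t)^2\rho(t)$. Given $G$ and a number $R\ge2\rho^{id}$, our deterministic algorithm needs at most

$$\Big(\frac G\epsilon\Big)^{2+o(1)}\Big(1+\frac{R\Delta}{G^2}+\frac{r_\epsilon\Delta}{\epsilon^2}\Big) \tag{2}$$

oracle calls, in any dimension and without knowing $r_\epsilon$. When $\rho(t)\le\beta t^\nu$ with $\nu>0$, the exponent of $1/\epsilon$ falls from $4$ to $\max\{2,4-\nu\}$. We prove that no deterministic method has a smaller dimension-free exponent on this class.

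The case $\nu=1$ includes convex functions composed with a smooth bi-Lipschitz change of variables. When the solution set is nonempty and bounded, we minimize such functions globally with $\epsilon^{-2-o(1)}$ calls. The best earlier black-box bound we know for nonsmooth functions of this kind is the $\tilde O(\epsilon^{-3})$ of Fatkhullin, He, and Hu [5]. Their setting is broader, since it allows noise, constraints, and a nondifferentiable change of variables. A stochastic bound $\tilde O(\epsilon^{-2})$ is reported in [19] for smooth objectives and nearly affine changes of variables.

Conditions that depend on the size of the subgradient have a long history. Local forms of (1) underlie prox-regularity [15] and variational convexity [16], and primal-lower-nice functions [14] let $\eta$ grow linearly with $|g|$. In smooth optimization, gradient-dependent curvature bounds were studied in [20]. There the oracle itself returns small gradients near a solution, so the difficulty addressed here does not arise.

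The algorithm combines the null steps of [7], the separating hyperplanes of Solodov and Svaiter [18], and the recursive regularization of Allen-Zhu [1]. Like the multilevel methods of [2] and [13], it mixes many cheap evaluations with few expensive ones. Those methods treat convex problems and reduce bias by randomization. Here cheap evaluations are used to locate small subgradients, and expensive ones are used to measure them.

Section 2 introduces the thresholds and gives examples. Section 3 explains how small subgradients can be measured. The algorithm is stated in section 4 and analyzed in section 5. Section 6 proves the lower bound, and section 7 lists what remains open.

## 2. Background, assumptions, and notation.

We write $\partial f$ for the limiting subdifferential [17] and $|\cdot|$ for the Euclidean norm. Our standing assumption involves two known positive constants $G$ and $R$.

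$$\boxed{\begin{array}{c} f:\mathbb R^N\to\mathbb R \text{ is bounded below and } G\text{-Lipschitz,}\\ \text{and } f+\frac R4|\cdot|^2 \text{ is convex.}\end{array}} \tag{3}$$

This is a global counterpart of the assumption made on a level set in [7]. Under (3), the Moreau envelope

$$F(x):=\min_y\Big\{f(y)+\frac R2|y-x|^2\Big\}$$

is continuously differentiable, the minimizer $p_Rf(x)$ is unique, and

$$\nabla F(x)=R\,(x-p_Rf(x))\in\partial f(p_Rf(x)); \tag{4}$$

see, e.g., [4]. In particular $|\nabla F|\le G$, and clearly $\inf f\le F\le f$. As in [4] and [9], we call $x$ *$\epsilon$-stationary* if $|\nabla F(x)|\le\epsilon$.

For $t\ge0$, let $\rho(t)$ be the least $\eta\ge0$ such that (1) holds for all $x$ and all $g\in\partial f(x)$ with $|g|\le t$. We call $\rho$ the *threshold profile* of $f$. It is nondecreasing, and for $t\ge G$ it equals the weak convexity modulus $\rho^{id}\le R/2$. The *effective threshold* at tolerance $\epsilon$ is

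$$r_\epsilon:=\sup_{t\ge\epsilon}\ \frac{\epsilon^2}{t^2}\,\rho(t).$$

Thus $\rho(\epsilon)\le r_\epsilon\le\rho^{id}$, and

$$\rho(t)\le r_\epsilon\max\{1,t^2/\epsilon^2\}\quad\text{for all } t\ge0. \tag{5}$$

*Remark* 1. For $\eta>0$, inequality (1) says exactly that $x$ is a proximal point of $x+g/\eta$ with prox-parameter $\eta$. Hence $\rho(0)$ is the threshold above which every stationary point is a fixed point of the proximal mapping, while $\rho(G)$ is the threshold for convexity. The profile interpolates between the two roles of $\rho^{id}$ in [7].

The following examples show that the two ends of the profile can be far apart.

*Example* 1 (regular composite functions). Let $f=h\circ c$, where $h$ is convex and Lipschitz, and $c$ is Lipschitz with an $\ell$-Lipschitz Jacobian. Suppose that $|\nabla c(x)^\top w|\ge\kappa|w|$ for all $x$ and $w$, with $\kappa>0$. Each subgradient has the form $g=\nabla c(x)^\top w$ with $w\in\partial h(c(x))$, and

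$$f(y)\ge f(x)+\langle w,c(y)-c(x)\rangle\ge f(x)+\langle g,y-x\rangle-\frac{\ell|w|}{2}|y-x|^2 .$$

Therefore $\rho(t)\le\ell t/\kappa$.

*Example* 2 (exact penalties). Let $f=f_0+M|c(\cdot)|$, where $M>0$, $c$ is as above, and $f_0$ is $G_0$-Lipschitz with weak convexity modulus $\rho_0$. Now $|w|\le(G_0+|g|)/\kappa$, so $\rho(t)\le\rho_0+\ell(G_0+t)/\kappa$. The resulting bound on $r_\epsilon$ does not depend on the penalty parameter $M$, whereas $\rho^{id}$ can grow linearly with $M$.

*Example* 3 (rescaled values). Let $f=\chi\circ h$, where $h$ is convex and Lipschitz, and $\chi'$ is bounded, $\ell$-Lipschitz, and at least $\kappa>0$. Each subgradient has the form $\chi'(h(x))w$ with $w\in\partial h(x)$. Expanding the right-hand side of $f(y)\ge\chi(h(x)+\langle w,y-x\rangle)$ gives $\rho(t)\le\ell t^2/\kappa^2$.

By a *regularization with parameter* $\lambda>0$ we mean a function $E=F+q$, where $q$ is a known quadratic with Hessian $\lambda I$. Such a function has a global minimizer. It need not be convex, since we shall use values of $\lambda$ far below $\rho^{id}$. Item (c) below replaces convexity.

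PROPOSITION 1. *Under assumption* (3):

(a) *$\nabla F$ is $R$-Lipschitz.*

(b) *For all $x$ and $x'$,*
$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle-\rho(|\nabla F(x)|)\,|x'-x|^2 .$$

(c) *Let $z$ be a global minimizer of a regularization $E$ with parameter $\lambda$. If $\rho(|\nabla F(y)|)\le\lambda/4$, then*
$$\langle\nabla E(y),y-z\rangle\ge\frac\lambda4|y-z|^2,\qquad\text{and hence}\qquad \lambda|y-z|\le4|\nabla E(y)|. \tag{6}$$

*Proof.* For (a), let $u=p_Rf(x')-p_Rf(x)$ and $v=\nabla F(x')-\nabla F(x)$. By (3) and (4), $\langle u,v\rangle\ge-\frac R2|u|^2$. Hence $R^2|x'-x|^2=|Ru+v|^2\ge|v|^2$.

For (b), put $v=\nabla F(x)$, $\eta=\rho(|v|)$, and $k=x'-x$. Given $y$, let $w=y-p_Rf(x)$, so that $y-x'=w-k-v/R$. Applying (1) at $p_Rf(x)$ gives

$$f(y)+\frac R2|y-x'|^2\ge F(x)+\langle v,k\rangle+\frac R2|w-k|^2-\frac\eta2|w|^2 .$$

Since $|w|^2\le2|w-k|^2+2|k|^2$ and $\eta\le R/2$, the right-hand side is at least $F(x)+\langle v,k\rangle-\eta|k|^2$. Now minimize over $y$.

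For (c), item (b) yields $E(y)\ge E(z)\ge E(y)+\langle\nabla E(y),z-y\rangle+(\frac\lambda2-\frac\lambda4)|z-y|^2$. □

## 3. Bundling with small subgradients.

Aggregation produces cuts with small slopes, but these are averages of steep cuts taken at different points, and the profile says nothing about them. To use the profile we need true subgradients of small norm. By (4), gradients of $F$ are true subgradients of $f$, and they can be approximated by null steps.

The next estimate is of a standard type; compare [8], [11]. Its proof uses the null steps of [7] with $R$ split equally and with prescribed aggregation weights.

LEMMA 1 (measurement by null steps). *Assume* (3). *Given $x$ and $0<\tau\le G$, at most $146\,G^2/\tau^2$ oracle calls produce a vector $v$ and a number $m$ such that*

$$|v-\nabla F(x)|\le\tau\qquad\text{and}\qquad 0\le F(x)-m\le\frac{\tau^2}{4R}.$$

*Proof.* The function $\tilde f=f+\frac R4|\cdot-x|^2$ is convex. Let $a_0$ be its linearization at $x$. Given an affine function $a_k\le\tilde f$ with slope $w_k$, the function $a_k+\frac R4|\cdot-x|^2$ attains its minimum $m_k$ at $y_k=x-2w_k/R$. The oracle gives $g_k\in\partial f(y_k)$, and thus a linearization $l_k$ of $\tilde f$ at $y_k$ with slope $g_k-w_k$. Set

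$$a_{k+1}=(1-\theta_k)a_k+\theta_kl_k,\qquad\theta_k=\frac2{k+4}.$$

Then $w_{k+1}=(1-2\theta_k)w_k+\theta_kg_k$, so $|w_k|\le G$ for all $k$.

At $y_k$, the quadratic $a_{k+1}+\frac R4|\cdot-x|^2$ has value at least $(1-\theta_k)m_k+\theta_kF(x)$ and gradient $\theta_k(g_k-2w_k)$. Therefore $e_k:=F(x)-m_k$ satisfies

$$e_0\le G^2/R,\qquad e_{k+1}\le(1-\theta_k)e_k+9\theta_k^2G^2/R.$$

Induction gives $e_k\le36G^2/(R(k+3))$. Since $a_k\le\tilde f$, we also have $F(x)\ge m_k+\frac R4|p_Rf(x)-y_k|^2$, that is, $|2w_k-\nabla F(x)|^2\le4Re_k$. Take $k=\lceil144G^2/\tau^2\rceil$, $v=2w_k$, and $m=m_k$. This uses $k+1$ calls. □

To *measure* $\nabla E(x)$ with accuracy $\tau$, where $E=F+q$, means to compute $v+\nabla q(x)$. When $\tau>G$ we take $v=0$ and make no call, so the cost is at most $146G^2/\tau^2$ for every $\tau>0$.

The idea behind the algorithm is as follows. To reduce $|\nabla E|$ from $2\xi$ to $\xi$, we use about $b^2$ cuts, for a large number $b$. Each cut is taken at an approximate proximal point of $E$. There the slope of $F$ is small enough for (6) to hold. That point has to be *located* only to tolerance $b\xi$. This is a problem of the same kind, and it should be about $b^2$ times cheaper. The cut has to be *measured* to a much finer tolerance, but Lemma 1 does this directly, outside the recursion. As a result, each level of the recursion loses only a polylogarithmic factor.

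## 4. Algorithmic development.

The user selects an initial guess $\eta_0\in(0,R]$ for the effective threshold. It determines the integers

$$L=\Big\lceil\log_2\frac R{\eta_0}\Big\rceil+2,\quad b=2^{\lceil\sqrt{L\log_2L}\,\rceil},\quad C=60Lb,\quad T=2800LC^2,\quad S=20T. \tag{7}$$

Note that $L\ge2$, $b\ge4$, and $2^{L-1}\eta_0\ge R$. We also set $n_0=2400LC^2$ and $n_i=400C^2$ for $i\ge1$, so that $n_0+\dots+n_{L-1}\le T$.

### 4.1. The inner procedure.

The input consists of a regularization $E$ with parameter $\lambda\ge\eta_0$, a point $y$, and a tolerance $\xi>0$.

PROCEDURE REDUCE$(E,y,\xi)$.

Step 0 **(Base Case and Initialization)**

If $\lambda\ge6R$, let $\hat g$ be a measurement of $\nabla E(y)$ with accuracy $\xi/2$, and return $y-\hat g/\lambda$. Otherwise set $i=0$, $E_0=E$, $x=y$, and $\sigma=\xi/(3L)$.

Step 1 **(Cutting Steps of Stage $i$)**

Set $\lambda_i=2^i\lambda$, $\Lambda_i=C^2\lambda_i$, and $s_i=b\xi/\Lambda_i$. Repeat the following $n_i$ times:

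- let $\hat g$ be a measurement of $\nabla E_i(y)$ with accuracy $\sigma/50$;
- if $\hat g\ne0$, replace $x$ by $x-s_i\hat g/|\hat g|$;
- replace $y$ by REDUCE$\big(E_i+\frac{\Lambda_i}2|\cdot-x|^2,\ y,\ b\xi\big)$.

Step 2 **(Update the Regularization)**

Set $y_i=y$. If $i=L-1$, return $y_i$. Otherwise set $E_{i+1}=E_i+\frac{\lambda_i}2|\cdot-y_i|^2$, replace $x$ by $(x+y_i)/2$, increase $i$ by 1, and go to Step 1. □

The regularization $E_i$ has parameter $\lambda_i$, so every inner call has parameter at least $C^2\lambda$. The *depth* of a call is the least integer $j\ge0$ with $C^{2j}\lambda\ge6R$. Inner calls have smaller depth than the call that makes them.

LEMMA 2 (REDUCE is well defined). *Assume* (3). *Every call with $\lambda\ge\eta_0$ terminates after at most $WG^2/\xi^2$ oracle calls, where $W$ depends only on $L$ and $\log W=O(\sqrt{L\log L})$.*

*Proof.* Put $A=T/b^2=2800\cdot3600\,L^3$ and $W_j=(2A)^jAb^2$. We show that a call of depth at most $j$ costs at most $W_jG^2/\xi^2$. For $j=0$ the cost is at most $584G^2/\xi^2$.

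For $j\ge1$, each measurement in Step 1 costs at most $146(150L)^2G^2/\xi^2\le AG^2/\xi^2$. There are at most $T$ repetitions, so the total cost, in units of $G^2/\xi^2$, is at most

$$T\,(A+W_{j-1}/b^2)=A\,(Ab^2+W_{j-1})\le2AW_{j-1}=W_j .$$

Since $6R/\eta_0\le2^{L+1}$ and $C\ge b$, the depth is at most $J:=\lceil\sqrt{L/\log_2L}\,\rceil$. Take $W=W_J$, and use $\log(2A)=O(\log L)$. □

### 4.2. The outer algorithm.

The outer algorithm maintains an estimate $\eta$ of $r_\epsilon$. Its serious step test accepts a sufficient decrease in a combination of the envelope and the norm of its gradient.

ALGORITHM 1 (MULTILEVEL REDISTRIBUTION).

Step 0 **(Input and Initialization)**

Select $x^0$, a tolerance $\epsilon\in(0,G]$, and $\eta_0\in(0,R]$. Set $\eta=\eta_0$ and $\tau_0=\epsilon/(8Sb)$.

Step 1 **(Start of a Run)**

Set $\delta=\tau_0^2/\eta$. To *evaluate* a point $x$ means to compute $v$ and $m$ from Lemma 1 with $\tau=\tau_0$, and to store
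$$\gamma(x)=|v|+\tau_0,\qquad\Phi(x)=m/\delta+\ln\gamma(x).$$
Set $\hat x=x^0$ and evaluate $\hat x$.

Step 2 **(Stopping Test)**

Set $\gamma=\gamma(\hat x)$. If $\gamma\le\epsilon$, stop and return $\hat x$.

Step 3 **(Candidate Point)**

Set $\lambda=\gamma^2/(64\delta)$, $E=F+\frac\lambda2|\cdot-\hat x|^2$, and $y=\hat x$. For $j=1,2,3,4$, replace $y$ by REDUCE$(E,y,2^{-j}\gamma)$. Evaluate $y$.

Step 4 **(Serious Step Test)**

If $\Phi(y)\le\Phi(\hat x)-1$, set $\hat x=y$, keeping its stored values, and go to Step 2.

Step 5 **(Update $\eta$)**

Otherwise double $\eta$ and go to Step 1. □

In Step 3 we have $\lambda=\eta(Sb\gamma/\epsilon)^2\ge\eta_0$, so Lemma 2 applies whether or not the estimate $\eta$ is adequate.

## 5. Convergence theory.

We first give conditions under which REDUCE achieves its tolerance. We then check that Algorithm 1 meets these conditions once $\eta\ge r_\epsilon$.

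### 5.1. Properties of the inner procedure.

A call REDUCE$(E,y,\xi)$ with parameter $\lambda\ge\eta_0$ is *admissible* if

$$|\nabla E(y)|\le2\xi, \tag{8a}$$

$$|\nabla F(y)|\le S\xi, \tag{8b}$$

$$\rho(t)\le\frac\lambda4\max\Big\{1,\frac{t^2}{(Sb\xi)^2}\Big\}\quad\text{for all } t\ge0. \tag{8c}$$

LEMMA 3 (halving the residual). *Assume* (3). *An admissible call with input point $y^-$ returns a point $y^+$ such that*

$$|\nabla E(y^+)|\le\xi\qquad\text{and}\qquad|\nabla F(y^+)-\nabla F(y^-)|\le15\xi .$$

*Proof.* We use induction on the depth, together with the identity

$$\nabla E(y^+)-\nabla E(y^-)=\nabla F(y^+)-\nabla F(y^-)+\lambda(y^+-y^-). \tag{9}$$

At depth zero, $|\hat g|\le5\xi/2$, so Proposition 1(a) gives $|\nabla F(y^+)-\nabla F(y^-)|\le R|\hat g|/\lambda\le5\xi/12$. By (9), $|\nabla E(y^+)|\le\xi/2+5\xi/12<\xi$.

Now consider a call of positive depth, and assume the lemma for smaller depths.

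*The inner calls are admissible.* We claim that after $j$ inner calls in total, the current points satisfy

$$|\nabla E_i(y)+\Lambda_i(y-x)|\le b\xi,\qquad|\nabla F(y)|\le(S+15bj)\xi\le Sb\xi. \tag{10}$$

The last inequality holds because $j\le T=S/20$ and $b\ge4$. Initially (10) follows from (8a) and (8b). Step 2 changes neither $y$ nor the vector in the first inequality.

In Step 1, moving $x$ changes that vector by at most $\Lambda_is_i=b\xi$. So the next inner call, whose tolerance is $b\xi$, satisfies (8a) and (8b). Its parameter $\lambda'$ is at least $b^2\lambda$, whence

$$\frac{\lambda'}4\max\Big\{1,\frac{t^2}{(Sb^2\xi)^2}\Big\}\ge\frac\lambda4\max\Big\{b^2,\frac{t^2}{(Sb\xi)^2}\Big\}\ge\rho(t).$$

Thus it also satisfies (8c). The induction hypothesis restores (10) with $j+1$ in place of $j$, which proves the claim.

By (10) and (8c), every current point $y$ satisfies $\rho(|\nabla F(y)|)\le\lambda/4$. Hence (6) is available at $y$ for each $E_i$.

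*Progress within a stage.* Let $z_i$ be a global minimizer of $E_i$, and put $d_i=\sigma/\lambda_i$. By (7), $s_i=d_i/(20C)$. Fix a stage and define

$$g=\nabla E_i(y),\qquad\tilde x=y+g/\Lambda_i,\qquad a=|x-z_i|.$$

By (10), $|\tilde x-x|\le s_i$. Since $\langle g,y-z_i\rangle\ge0$ by (6),

$$|y-z_i|\le|\tilde x-z_i|\le a+s_i. \tag{11}$$

The triangle and Cauchy–Schwarz inequalities give

$$|\tilde x-z_i|^2\le\Big(\frac4{\lambda_i}+\frac2{\Lambda_i}\Big)\Big(\frac{\lambda_i}4|y-z_i|^2+\frac{|g|^2}{2\Lambda_i}\Big),$$

and the first factor is at most $5/\lambda_i$. Together with (6), this yields

$$\langle g,\tilde x-z_i\rangle\ge\frac{\lambda_i}4|y-z_i|^2+\frac{|g|^2}{\Lambda_i}\ge\frac{\lambda_i}5|\tilde x-z_i|^2+\frac{|g|^2}{2\Lambda_i}.$$

Suppose that $a\ge d_i/2$, and let $\tau=\sigma/50$ be the measurement accuracy. Then

$$s_i\le\frac a{10C}\le\frac a{100},\qquad\Lambda_is_i^2\le\frac{\lambda_ia^2}{100},\qquad\tau\le\frac{\lambda_ia}{25}.$$

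Using $|g|s_i\le|g|^2/(4\Lambda_i)+\Lambda_is_i^2$ and $|g|^2\ge|\hat g|^2/2-\tau^2$, we obtain

$$\begin{aligned}
\langle\hat g,x-z_i\rangle&\ge\langle g,\tilde x-z_i\rangle-|g|s_i-\tau a\\
&\ge\frac{\lambda_i}5(a-s_i)^2-\Lambda_is_i^2-\tau a-\frac{\tau^2}{4\Lambda_i}+\frac{|\hat g|^2}{8\Lambda_i}\\
&\ge\frac{\lambda_ia^2}8+\frac{|\hat g|^2}{8\Lambda_i}.
\end{aligned}$$

In particular $\hat g\ne0$, and $\langle\hat g,x-z_i\rangle\ge a|\hat g|/(4C)$. The distance $a_+$ from the next $x$ to $z_i$ therefore satisfies

$$a_+^2\le a^2-\frac{s_ia}{2C}+s_i^2\le a^2-\frac{2s_ia}{5C}\le\Big(a-\frac{d_i}{100C^2}\Big)^2 .$$

If instead $a<d_i/2$, then $a_+\le d_i/2+s_i$. Consequently, if the stage starts with $a\le n_id_i/(100C^2)$, it ends with $a\le d_i/2+s_i$. By (11), it then ends with

$$|x-z_i|\le d_i\qquad\text{and}\qquad|y_i-z_i|\le d_i. \tag{12}$$

*Every stage starts close enough.* For $i=0$, (6) and (8a) give $a\le8\xi/\lambda=24Ld_0=n_0d_0/(100C^2)$.

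Suppose that (12) holds for some $i<L-1$. From $E_{i+1}(z_{i+1})\le E_{i+1}(z_i)$ and $E_i(z_{i+1})\ge E_i(z_i)$ we get

$$|z_{i+1}-y_i|\le|z_i-y_i|\le d_i. \tag{13}$$

The midpoint $(x+y_i)/2$ also lies within $d_i$ of $y_i$. So stage $i+1$ starts with $a\le2d_i=4d_{i+1}=n_{i+1}d_{i+1}/(100C^2)$. Thus (12) holds for all stages.

*The output.* By (12) and (13), $|y_{i+1}-y_i|\le\frac32d_i$. Hence $y^+=y_{L-1}$ satisfies $|y^+-y_i|\le3d_i$ for each $i$. Since $\lambda_{L-1}\ge R$ and $\nabla E_{L-1}(z_{L-1})=0$, Proposition 1(a) gives

$$|\nabla E_{L-1}(y^+)|\le(R+\lambda_{L-1})d_{L-1}\le2\sigma.$$

It follows that

$$|\nabla E(y^+)|\le|\nabla E_{L-1}(y^+)|+\sum_{i=0}^{L-2}\lambda_i|y^+-y_i|\le2\sigma+3(L-1)\sigma\le\xi .$$

Finally, (6) gives $\lambda|y^+-z_0|\le4\xi$ and $\lambda|y^--z_0|\le8\xi$. By (9), $|\nabla F(y^+)-\nabla F(y^-)|\le\xi+2\xi+12\xi$. □

### 5.2. Complexity of Algorithm 1.

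As long as $\eta\le R$, Lemma 1 shows that each evaluated point satisfies

$$|\nabla F(x)|\le\gamma(x)\le|\nabla F(x)|+2\tau_0,\qquad F(x)-\delta/4\le m\le F(x). \tag{14}$$

LEMMA 4 (stabilization of the estimate). *Assume* (3). *If $r_\epsilon\le\eta\le R$, then the test in Step* 4 *is satisfied. Consequently, $\eta\le\max\{\eta_0,2r_\epsilon\}\le R$ throughout Algorithm* 1.

*Proof.* Consider the four calls in Step 3. Their tolerances lie in $[\gamma/16,\gamma/2]$, and $\lambda=\eta(Sb\gamma/\epsilon)^2$ with $\gamma>\epsilon$. Hence $\lambda/4\ge\eta$ and $\lambda/(4S^2b^2\xi^2)\ge\eta/\epsilon^2$, so (8c) follows from (5).

Initially $|\nabla E(\hat x)|=|\nabla F(\hat x)|\le\gamma$. Applying Lemma 3 to the calls in turn shows that each satisfies (8a), and that $|\nabla F(y)|\le16\gamma\le S\gamma/16$ throughout, which gives (8b).

At the final point $y$, put $v=\nabla F(y)$, $w=\lambda(\hat x-y)$, and $t=|v|/\gamma$. Then $|v-w|\le\gamma/16$, and $\rho(|v|)\le\lambda/4$ by (8c). By Proposition 1(b),

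$$F(\hat x)-F(y)\ge\frac{\langle v,w\rangle}\lambda-\frac{|w|^2}{4\lambda}\ge\frac{|v|^2-|v-w|^2}{2\lambda}\ge\delta\Big(32t^2-\frac18\Big).$$

Moreover, $\gamma(y)\le(t+\frac18)\gamma$ by (14). Using (14) again, and the inequality $\ln u\le4u-1-\ln4$, we find

$$\Phi(y)-\Phi(\hat x)\le\frac38-32t^2+\ln\Big(t+\frac18\Big)\le-32\Big(t-\frac1{16}\Big)^2-\ln4<-1 .$$

This proves the first assertion. By induction, $\eta$ is doubled only when $\eta<r_\epsilon\le R/2$, which proves the second. □

THEOREM 1 (complexity of Algorithm 1). *Let $f$ satisfy* (3), *let $f(x^0)-\inf f\le\Delta$, and let $0<\epsilon\le G$ and $0<\eta_0\le R$. Then Algorithm* 1 *returns an $\epsilon$-stationary point after at most*

$$2^{c_0\sqrt{L\log L}}\ \frac{G^2}{\epsilon^2}\Big(1+\ln\frac G\epsilon+\frac{\max\{\eta_0,r_\epsilon\}\,\Delta}{\epsilon^2}\Big)$$

*oracle calls, where $L=\lceil\log_2(R/\eta_0)\rceil+2$ and $c_0$ is an absolute constant. In particular, the choice $\eta_0=R\epsilon^2/G^2$ gives the bound* (2), *where the $o(1)$ term depends only on $G/\epsilon$ and vanishes as $G/\epsilon\to\infty$.*

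*Proof.* By Lemma 4, (14) always holds, so any returned point is $\epsilon$-stationary.

In a given run, $\Phi(x^0)\le f(x^0)/\delta+\ln(2G)$. Whenever Step 3 is entered, $\Phi(\hat x)\ge(\inf f)/\delta-\frac14+\ln\epsilon$. Each serious step lowers $\Phi$ by at least 1. So the number of executions of Step 3 in the run is at most

$$2+\ln\frac G\epsilon+\frac\Delta\delta=2+\ln\frac G\epsilon+64S^2b^2\,\frac{\eta\Delta}{\epsilon^2}.$$

By Lemma 4 there are fewer than $L$ runs, and their values of $\eta$ sum to at most $4\max\{\eta_0,r_\epsilon\}$.

An evaluation costs at most $146(8Sb)^2G^2/\epsilon^2$ calls. By Lemma 2, the four calls of REDUCE in Step 3 cost at most $340WG^2/\epsilon^2$. Each of $L$, $S$, $b$, and $W$ is $2^{O(\sqrt{L\log L})}$, which gives the stated bound.

For $\eta_0=R\epsilon^2/G^2$ we have $L\le2\log_2(G/\epsilon)+3$, and (2) follows. □

For a linear profile, small subgradients certify small optimality gaps. Restarting then removes the remaining factor $1/\epsilon$.

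COROLLARY 1 (global minimization). *Let $f$ satisfy* (3), *with $f(x^0)-\inf f\le\Delta$ and $\rho(t)\le\beta t$ for all $t$. Suppose that, for a given $t_0\in(0,G]$ and some $D$, every point having a subgradient of norm at most $t_0$ lies within distance $D$ of a global minimizer. Then a point with $f(x)-\min f\le\epsilon$ can be found with $\epsilon^{-2-o(1)}$ oracle calls as $\epsilon\to0$. The bound depends on $G,R,\beta,t_0,D,\Delta$, but not on $N$.*

*Proof.* For $j=0,1,\dots$, apply Algorithm 1 with tolerance $\epsilon_j=2^{-j}t_0$ and $\eta_0=R\epsilon_j^2/G^2$, starting from the previous output when $j\ge1$. Let $x_j$ be the output and $u=p_Rf(x_j)$.

By (4), $u$ has a subgradient of norm at most $\epsilon_j$. Applying (1) with $y$ a nearest minimizer gives $f(u)-\min f\le\epsilon_j(D+\beta D^2/2)$. Since $|x_j-u|\le\epsilon_j/R$,

$$f(x_j)-\min f\le B\epsilon_j,\qquad B:=D+\beta D^2/2+G/R .$$

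For $j\ge1$, the $j$th application thus has initial gap at most $2B\epsilon_j$, and $r_{\epsilon_j}\le\beta\epsilon_j$. By (2), it costs at most $(G/\epsilon_j)^{2+o(1)}(1+RB/G+2\beta B)$ calls. Sum up to the first $j$ with $B\epsilon_j\le\epsilon$. □

*Remark* 2 (hidden convexity). Corollary 1 applies to $f=h\circ c$ when $h$ is convex and Lipschitz with a nonempty bounded set of minimizers, and $c$ is a bi-Lipschitz bijection of $\mathbb R^N$ with Lipschitz Jacobian. Indeed, if $c^{-1}$ is $1/\kappa$-Lipschitz, Example 1 gives a linear profile. By convexity and compactness, the subgradients of $h$ have norm at least some $\theta>0$ at distance 1 or more from its minimizers. One may take $t_0=\min\{G,\kappa\theta/2\}$ and $D=1/\kappa$. The algorithm has no access to $h$ or $c$.

## 6. Worst-case test functions.

A lower bound for a prescribed profile must control (1) at all slopes, including those below $\epsilon$. We arrange this by using a function with a sharp minimizer and no other point of small slope. The construction is in the zero-chain tradition of [12] and [3]. It shares with [9] the use of a maximum with decreasing intercepts and of an averaged measure of progress, but it needs only one chain.

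Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,2|t-1|\}$. For a real number $n\ge2$ and a positive integer $K\le n^2$, let

$$\phi(u):=\max_{1\le i\le K}\phi_i(u),\qquad\phi_i(u):=|u_i|+\frac1n\sum_{k>i}\psi(|u_k|),\qquad u\in\mathbb R^K .$$

We write $\mathbf 1$ for the vector of ones.

LEMMA 5 (properties of the test functions).

(a) *The function $\phi$ is $2$-Lipschitz, $\phi+\frac1n|\cdot|^2$ is convex, $\phi(0)=0$, and $\phi(\mathbf 1)\le1+K/n$.*

(b) *If $u\ne0$ and $g\in\partial\phi(u)$, then $|g|\ge1/(2\sqrt n)$.*

(c) *For all $u$, $\phi(u)\ge|u|/(2\sqrt n)$.*

(d) *If $u_k=1$ for all $k\ge j$, then every $g\in\partial\phi(u)$ has $g_k=0$ for all $k>j$.*

*Proof.* Each $\phi_i$ is Lipschitz with constant $\sqrt{1+K/n^2}\le2$. The function $t\mapsto\psi(|t|)+t^2$ is convex, and $0\le\psi(t)\le t$. This gives (a). It also shows, by the convex maximum rule, that each $g\in\partial\phi(u)$ is a convex combination of subgradients of the active $\phi_i$. Denote the weights by $\alpha_i$.

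For (b), we first check that an index $i$ with $u_i=0$ is inactive. If $j$ is the first index after $i$ with $u_j\ne0$, then $\phi_j(u)-\phi_i(u)=|u_j|-\psi(|u_j|)/n>0$. If there is no such $j$, then $\phi_i(u)=0<\phi(u)$. Thus every active $k$ has $u_k\ne0$, and

$$|g_k|=\alpha_k+\frac{\psi'(|u_k|)}n\sum_{i<k}\alpha_i .$$

Let $P$ be the set of active indices with $\frac12<|u_k|<\frac32$, let $\alpha$ be its total weight, and let $Q$ contain the other active indices. For $i<j$ in $P$, the equality $\phi_i(u)=\phi_j(u)$ gives $|u_j|-|u_i|\ge\psi(|u_j|)/n\ge1/(2n)$. Hence $P$ has at most $2n+1\le3n$ elements, and $\sum_{k\in P}g_k^2\ge\alpha^2/(3n)$.

For $k\in Q$ we have $\psi'(|u_k|)=1$, so

$$\sum_{k\in Q}g_k^2\ge\sum_{k\in Q}\Big(\alpha_k^2+\frac2n\alpha_k\sum_{i\in Q,\ i<k}\alpha_i\Big)\ge\frac{(1-\alpha)^2}n .$$

Since $\alpha^2/3+(1-\alpha)^2\ge1/4$, item (b) follows.

For (c), let $0<\theta<1/(2\sqrt n)$. At a minimizer of the coercive function $\phi+\theta|\cdot-u|$, the function $\phi$ has a subgradient of norm at most $\theta$. By (b), this minimizer is the origin, so $\theta|u|\le\phi(u)$. Let $\theta$ increase to $1/(2\sqrt n)$.

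For (d), every $i>j$ is inactive because $\phi_j(u)-\phi_i(u)=(i-j)\psi(1)/n>0$. The claim follows from $\psi'(1)=0$. □

THEOREM 2 (lower bound). *Let $0<r\le R/2$ and $128\epsilon^2\le r\Delta\le G^2$, and let $N\ge r\Delta G^2/\epsilon^4$. Consider the functions satisfying* (3) *for which*

$$f(0)-\inf f\le\Delta,\qquad\rho(t)=0\ \text{ for } t\le\epsilon,\qquad\rho(t)\le r\ \text{ for all } t.$$

*Any deterministic method that returns an $\epsilon$-stationary point for each of these functions makes more than $2^{-14}\,r\Delta G^2/\epsilon^4$ oracle calls on one of them. This holds even if the oracle returns the whole subdifferential.*

*Proof.* Set

$$n=\frac{G^2}{64\epsilon^2},\qquad K=\Big\lfloor\frac{r\Delta G^2}{2^{12}\epsilon^4}\Big\rfloor,\qquad s=\frac G{nr}.$$

The hypotheses give $2\le n\le K\le n^2$. For an $N\times K$ matrix $U$ with orthonormal columns, let

$$f(x)=\frac{Gs}2\,\phi(u(x)),\qquad u(x)=\mathbf 1+U^\top x/s .$$

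By Lemma 5(a), $f$ is $G$-Lipschitz, its weak convexity modulus is at most $G/(ns)=r$, and

$$f(0)-\inf f\le\frac{32\epsilon^2}r\Big(1+\frac Kn\Big)\le\Delta.$$

By Lemma 5(b), all subgradients at points with $u(x)\ne0$ have norm at least $G/(4\sqrt n)=2\epsilon$. At points with $u(x)=0$, Lemma 5(c) shows that subgradients of norm at most $\epsilon$ satisfy (1) with $\eta=0$. So $f$ belongs to the class for every $U$.

We choose $U$ while the method runs, for at most $K/2$ queries. When the $j$th query is made, take the $j$th column to be a unit vector orthogonal to the earlier columns and to the first $j$ queries. All later columns will also be orthogonal to these queries. The $j$th query therefore has $u_k=1$ for $k\ge j$. By Lemma 5(d), the answer depends only on the first $j$ columns. At the end, take the remaining columns orthogonal to all these queries and, if the method has stopped, to its output $x$. The dimension $N$ is large enough for these choices.

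Suppose the method has stopped. At least $K/2$ coordinates of $u(x)$ equal 1, so the distance from $x$ to the set $\{u=0\}$ is at least $s\sqrt{n/2}>\epsilon/r$. But $x$ is $\epsilon$-stationary, so by (4) the point $p_Rf(x)$ belongs to that set and lies within $\epsilon/R<\epsilon/r$ of $x$. This is a contradiction. Hence the method makes more than $K/2\ge2^{-14}r\Delta G^2/\epsilon^4$ calls. □

We can now compare the two bounds. Fix $G,R,\Delta>0$ and a nondecreasing function $\bar\rho$. Consider the functions that satisfy (3), $f(0)-\inf f\le\Delta$, and $\rho\le\bar\rho$. Let $\mathcal N(\epsilon)$ be the least number of calls with which a deterministic method can find an $\epsilon$-stationary point of each of them, in every dimension and whichever subgradients the oracle selects.

COROLLARY 2 (optimal exponents).

(a) *Suppose that $\bar\rho(t)/t^2$ is nonincreasing, $\bar\rho(\epsilon)\le R/2$, and $128\epsilon^2\le\bar\rho(\epsilon)\Delta\le G^2$. With $L=\lceil\log_2(R/\bar\rho(\epsilon))\rceil+2$,*

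$$2^{-14}\ \le\ \frac{\mathcal N(\epsilon)}{\bar\rho(\epsilon)\Delta G^2/\epsilon^4}\ \le\ 2^{c_0\sqrt{L\log L}}\Big(2+\ln\frac G\epsilon\Big).$$

(b) *If $\bar\rho(t)=\beta t^\nu$ with $\beta,\nu>0$, then $\mathcal N(\epsilon)=\epsilon^{-\max\{2,\,4-\nu\}+o(1)}$ as $\epsilon\to0$.*

*Proof.* In (a), every function of the class has $r_\epsilon\le\bar\rho(\epsilon)$. Apply Theorem 1 with $\eta_0=\bar\rho(\epsilon)$, and Theorem 2 with $r=\bar\rho(\epsilon)$.

For $\nu<2$, the hypotheses of (a) hold for small $\epsilon$, and (b) follows.

For $\nu\ge2$, the profile is constant beyond $G$, so $r_\epsilon\le\beta G^{\nu-2}\epsilon^2$ and (2) gives the upper bound. For the lower bound, use the classical convex function $f(x)=\Delta\max_i|u_i(x)|$, where $u(x)=\mathbf 1+(G/\Delta)U^\top x$ and $K=\lfloor G^2/(4\epsilon^2)\rfloor$. Its subgradients have norm at least $G/\sqrt K\ge2\epsilon$ wherever $u(x)\ne0$. Let the oracle use the first active index, and choose $U$ as in the proof of Theorem 2. After at most $K/2$ calls, the output is at distance at least $\Delta/G$ from $\{u=0\}$. For small $\epsilon$ this exceeds $\epsilon/R$, so the output is not $\epsilon$-stationary. □

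## 7. Conclusion.

The two roles of the ideal threshold in [7] carry very different costs. Under assumption (3), and for classes whose profile bound grows at most quadratically, the threshold at slope $\epsilon$ enters the complexity linearly. The threshold that validates all cutting planes enters only through a subpolynomial factor. Every exponent between the convex value 2 and the weakly convex value 4 is optimal for some profile.

Several questions remain open. We do not know whether the factor $2^{c_0\sqrt{L\log L}}$ can be removed, or whether the quadratic discount in $r_\epsilon$ can be strengthened. Neither would change the exponents in Corollary 2. Theorem 2 is proved only for deterministic methods, and it does not show that the exponent 3 is optimal for the narrower class of Example 1. Our assumptions are global, and a version on a level set, as in [7], would be useful. Finally, the constants in (7) were chosen to shorten the proofs and are far too large for computation. A practical bundle method with the same guarantee has yet to be found.
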